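\documentclass{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\bdel}{\boldsymbol{\delta}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\Lloss}{\mathsf{L}_{\mathrm{loss}}}
\newcommand{\Lrob}{\mathcal{L}_{\mathrm{rob}}}
\newcommand{\lrob}{\ell_{\mathrm{rob}}}
\newcommand{\Rrob}{R_{\mathrm{rob}}}
\newcommand{\Rhat}{\hat{R}_{\mathrm{rob}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A short proof of robust generalization\\ for sparse local Lipschitz networks}
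\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Muthukumar and Sulam bounded the adversarial risk of a feedforward ReLU network by a covering term plus a sensitivity term, the latter discounted by the neurons that stay inactive on the data. This work gives a short, self-contained proof of their theorem. It consists of Hoeffding's inequality, applied to the largest loss in each ball of a cover, and one layer-by-layer perturbation estimate, used twice. The covering scale and the sparsity threshold are those of the original statement. The resulting bound holds for all networks simultaneously, has explicit absolute constants, allows a different sparsity level at each training point, and needs no unlabeled data.
\end{abstract}

\section{Introduction}

A classifier that withstands adversarial perturbations of its training inputs need not withstand them on new inputs. A classical way to control the difference is to replace the classifier by the nearest element of a finite cover of the parameter space, and to pay for the replacement with a global Lipschitz constant. For ReLU networks this constant is pessimistic, because it counts neurons that remain switched off near the input in question.

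Muthukumar and Sulam \cite{MS22} formalized this observation as \emph{sparse local Lipschitzness} (SLL). Their main result \cite[Theorem 3]{MS22} is a robust generalization bound in which a smaller, data-dependent quantity takes the place of the global constant. That quantity describes the network only at observed inputs, whereas the usual covering argument also needs it at unobserved ones. The proof in \cite{MS22} crosses this gap with a second, unlabeled sample. We show that the covering argument can be arranged so that sensitivity is only ever evaluated at the training points.

\subsection{Outline}
Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:contrib} states the target bound and what is simplified. Section~\ref{sec:gen} contains the whole proof, followed by a comparison with earlier work. The appendix treats variants of the statement and is not used in the proof.

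\subsection{Notation}
Vectors are bold, $\w_i$ is the $i$th row of a matrix $W$, and superscripts index layers. We write $\norm{\cdot}_2$ for the Euclidean and operator norms, $\norm{\cdot}_F$ for the Frobenius norm, and $\norm{W}_{2,\infty}:=\max_i\norm{\w_i}_2$. The ReLU $\sigma(t)=\max\{t,0\}$ acts entrywise. The covering number $\cN(\epsilon,\cH)$ is the least number of closed balls of radius $\epsilon$, centered in $\cH$, that cover $\cH$.

\section{Robust Supervised Learning}\label{sec:setting}

The setting is that of \cite{MS22}. A data point is a pair $\z=(\x,y)$ with $\x\in\mathbb{R}^{d^0}$, $\norm{\x}_2\le1$ and $y\in\{1,\dots,C\}$. The training sample $S_T=\{\z_1,\dots,\z_m\}$ is i.i.d. A predictor is a continuous map $h:\mathbb{R}^{d^0}\to\mathbb{R}^C$, identified with its parameters. The loss $\ell(h(\x),y)$ lies in $[0,b]$ and is $\Lloss$-Lipschitz in its first argument for the Euclidean norm. Throughout, $\alpha\in(0,1)$.

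\subsection{Adversarial Robustness}
The adversary chooses $\bdel$ from a fixed nonempty set $\Delta$ of vectors with $\norm{\bdel}_2\le\nu$. The robust loss and risks are
\[
\lrob(h,\z):=\sup_{\bdel\in\Delta}\ell(h(\x+\bdel),y),\quad
\Rrob(h):=\mathbb{E}\,\lrob(h,\z),\quad
\Rhat(h):=\frac1m\sum_{i=1}^m\lrob(h,\z_i).
\]

\subsection{Feedforward Hypothesis Class}\label{sec:class}
A network with $K\ge1$ hidden layers has weights $W^k\in\mathbb{R}^{d^k\times d^{k-1}}$ for $1\le k\le K$, and $W^{K+1}\in\mathbb{R}^{d^K\times C}$. It computes
\[
h^0(\x):=\x,\qquad h^k(\x):=\sigma\big(W^kh^{k-1}(\x)\big),\qquad
h(\x)=h^{K+1}(\x):=(W^{K+1})^Th^K(\x).
\]
Put $d^{K+1}:=d^K$, so that every $W^k$ has $d^k$ rows. For a matrix $W$ with $d$ rows and $0\le s\le d$, the \emph{babel function} is
\[
\mu_s(W):=\max_{|J|=d-s}\ \max_{j\in J}\sum_{i\in J\setminus\{j\}}
\frac{|\langle\w_i,\w_j\rangle|}{\norm{\w_i}_2\norm{\w_j}_2},
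\]
where $J$ ranges over sets of row indices. Empty maxima and terms involving a zero row count as $0$.

Fix constants $\M^k>0$ and $\M^k_s\ge0$. Let $\cH^{K+1}$ be any nonempty class of networks that satisfy
\begin{equation}\label{eq:class}
\norm{W^k}_{2,\infty}\le\M^k,\qquad \mu_s(W^k)\le\M^k_s\qquad\text{for all $k$ and $s$.}
\end{equation}
The class of \cite{MS22} is one such class: it imposes \eqref{eq:class} and further constraints on column submatrices, which we do not need. The distance between networks $g$ and $h$ with weights $V^k$ and $W^k$ is
\[
\norm{g-h}_\cH:=\max_{1\le k\le K+1}\frac{\sqrt{d^k}}{\M^k}\norm{V^k-W^k}_{2,\infty}.
\]
A \emph{sparsity vector} $\s=(s^1,\dots,s^K)$ has integer entries $0\le s^k\le d^k$. We put $s^{K+1}:=s^K$ and
\[
\zeta^0(\s):=1,\qquad \zeta^k(\s):=\prod_{n=1}^k\M^n\sqrt{1+\M^n_{s^n}}.
\]

\begin{definition}[Admissible Sparsity]\label{def:adm}
The vector $\s$ is admissible for $h$ at $\x$ if, in each layer $1\le k\le K$, at least $s^k$ rows of $W^k$ satisfy
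\begin{equation}\label{eq:adm}
\langle\w^k_i,h^{k-1}(\x)\rangle\le-\M^k\zeta^{k-1}(\mathbf0)\Big(\nu+\frac{k(1+\nu)}{2m}\Big).
\end{equation}
We write $\zeta_*(h,\x)$ for the least value of $\zeta^{K+1}(\s)$ over admissible $\s$.
\end{definition}

The vector $\mathbf0$ is always admissible. Definition~\ref{def:adm} spells out the condition $r_{\mathrm{par},\nu}(\x,\s)\ge\frac1{2m}$ of \cite{MS22}.\footnote{That radius is $\min_k\max\{0,-\cos(\pi\theta^k)-\nu\}/(k(1+\nu))$, where $\cos(\pi\theta^k)$ is the $s^k$th smallest of the numbers $\langle\w_i^k,h^{k-1}(\x)\rangle/(\M^k\zeta^{k-1}(\mathbf0))$. We let layers with $s^k=0$ impose no condition, which is the reading that gives the strongest theorem.} The \emph{robust sparse regularity} of $h$ on a set $\cV$ of inputs, as defined there, is
\begin{equation}\label{eq:reg}
\Lrob\big(h,\cV,\tfrac1{2m}\big)=(K+1)(1+\nu)\min\big\{\zeta^{K+1}(\s):\s\text{ is admissible for $h$ at every }\x\in\cV\big\}.
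\end{equation}

\section{Contributions}\label{sec:contrib}

Let $\mathcal{E}:=\ln\cN\big(\frac1{m(K+1)},\cH^{K+1}\big)$, and let $S_U$ be an independent unlabeled sample of size $m$. Theorem 3 of \cite{MS22} asserts that, with probability at least $1-\alpha$, every $h\in\cH^{K+1}$ satisfies
\begin{equation}\label{eq:target}
\Rrob(h)\le\Rhat(h)+\mathcal{O}\left(b\sqrt{\frac{\mathcal{E}+\ln(2/\alpha)}{2m}}
+\frac{\Lloss\,\Lrob(h,S_T\cup S_U,\frac1{2m})}{m(K+1)}\right).
\end{equation}
Theorem~\ref{thm:main} below implies \eqref{eq:target} with an absolute constant. Both halves of the original argument become simpler.

\paragraph{The probabilistic half.}
The proof in \cite{MS22} compares $h$ with its nearest cover element under both the empirical and the population distribution. For the second comparison it splits inputs according to their local radius, estimates the law of that radius on $S_U$ by uniform convergence of distribution functions, takes a union bound over sparsity vectors, and absorbs the resulting terms into $\mathcal{E}$. We replace the cover element by the \emph{largest loss in its ball}. This function dominates the loss of $h$ everywhere, so the population comparison is immediate and those four steps disappear. It also gives uniformity in $h$. The estimate on $S_U$ in \cite{MS22} is made for a single predictor trained on $S_T$.

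\paragraph{The deterministic half.}
In \cite{MS22}, separate inductions bound the size of the representations, their sensitivity to the input, their global sensitivity to the weights, and their sparse sensitivity to the weights. The last of these also carries the inactive sets from layer to layer. We use a single recursion (Lemma~\ref{lem:zeros}). The margin in \eqref{eq:adm} is measured in units of the \emph{global} constant $\zeta^{k-1}(\mathbf0)$, so the recursion with no sparsity already shows that the inactive neurons stay inactive. A second application then gives the sparse bound.

\section{Robust Generalization}\label{sec:gen}

We use two standard facts. Hoeffding's inequality \cite{Hoeffding} states that i.i.d.\ variables $X_1,\dots,X_m\in[0,b]$ satisfy $\Pr\big(\mathbb{E}X_1>\frac1m\sum_iX_i+t\big)\le e^{-2mt^2/b^2}$ for $t>0$. Gershgorin's bound states that no eigenvalue of a square matrix exceeds its largest absolute row sum in modulus.

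\subsection{Sensitivity at the Training Points}
Let $\cH$ be any class of predictors with a metric $\norm{g-h}_\cH$ and finite covering numbers. Define the local oscillation
\[
\omega_r(h,\x):=\sup\big\{\norm{g(\x+\bdel)-h(\x+\bdel)}_2:\ g\in\cH,\ \norm{g-h}_\cH\le r,\ \bdel\in\Delta\big\}.
\]
The following is a one-sided, finite-sample form of the classical bracketing argument \cite{Wald,vdV}.

\begin{theorem}\label{thm:env}
Fix $\epsilon>0$. With probability at least $1-\alpha$ over $S_T$, every $h\in\cH$ satisfies
\[
\Rrob(h)\le\Rhat(h)+b\sqrt{\frac{\ln\cN(\epsilon,\cH)+\ln(1/\alpha)}{2m}}
+\frac{\Lloss}{m}\sum_{i=1}^m\omega_{2\epsilon}(h,\x_i).
\]
\end{theorem}

\begin{proof}
Cover $\cH$ by $N=\cN(\epsilon,\cH)$ balls $B\subseteq\cH$ of radius $\epsilon$, and let
\[
U_B(\z):=\sup_{g\in B}\lrob(g,\z)\in[0,b].
\]
Each $U_B$ is a supremum of continuous functions, hence measurable. Put $t:=b\sqrt{\ln(N/\alpha)/(2m)}$. By Hoeffding's inequality and a union bound, with probability at least $1-\alpha$ all $N$ balls satisfy $\mathbb{E}\,U_B\le\frac1m\sum_iU_B(\z_i)+t$. On this event, take any $h$ and a ball $B$ containing it. Every member of $B$ is within $2\epsilon$ of $h$, so
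\[
\Rrob(h)\le\mathbb{E}\,U_B\le\frac1m\sum_{i=1}^mU_B(\z_i)+t
\le\frac1m\sum_{i=1}^m\Big(\lrob(h,\z_i)+\Lloss\,\omega_{2\epsilon}(h,\x_i)\Big)+t.\qedhere
\]
\end{proof}

\subsection{Robust Generalization for Feedforward Neural Networks}
It remains to bound the oscillation of a network. Below, $g,h\in\cH^{K+1}$ have weights $V^k$ and $W^k$.

\begin{lemma}\label{lem:zeros}
Let $\norm{g-h}_\cH\le\eta$ and $\vu,\vt\in\mathbb{R}^{d^0}$. Suppose that, for each $1\le k\le K$, the vectors $g^k(\vu)$ and $h^k(\vt)$ both vanish on a set $I^k$ of $s^k$ coordinates. Then, for $0\le k\le K+1$,
\[
\norm{h^k(\vt)}_2\le\zeta^k(\s)\norm{\vt}_2,\qquad
\norm{g^k(\vu)-h^k(\vt)}_2\le\zeta^k(\s)\big(\norm{\vu-\vt}_2+k\eta\norm{\vt}_2\big).
\]
\end{lemma}

\begin{proof}
Put $I^{K+1}:=I^K$, and set to zero the rows of $V^k$ and $W^k$ indexed by $I^k$. This changes none of the vectors $g^k(\vu)$, $h^k(\vt)$: in a hidden layer those rows produced zeros, and in the last layer they multiplied zeros.

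Let $a_k:=\M^k(1+\M^k_{s^k})^{1/2}$. By \eqref{eq:class}, the absolute row sums of $W^k(W^k)^T$ and $V^k(V^k)^T$ are now at most $a_k^2$. Hence $\norm{W^k}_2,\norm{V^k}_2\le a_k$. Also $\norm{V^k-W^k}_2\le\norm{V^k-W^k}_F\le\eta\M^k\le\eta a_k$. Since $\sigma$ is $1$-Lipschitz and $\sigma(0)=0$,
\begin{align*}
\norm{h^k(\vt)}_2&\le a_k\norm{h^{k-1}(\vt)}_2,\\
\norm{g^k(\vu)-h^k(\vt)}_2&\le a_k\norm{g^{k-1}(\vu)-h^{k-1}(\vt)}_2+\eta a_k\norm{h^{k-1}(\vt)}_2.
\end{align*}
Both claims follow by induction on $k$.
\end{proof}

Let $c_K:=2$ for $K\ge3$, and $c_K:=11$ for $K\le2$.

\begin{lemma}\label{lem:osc}
Let $\eta:=\frac2{m(K+1)}$ and $\norm{\x}_2\le1$. If $\s$ is admissible for $h$ at $\x$, then
\[
\omega_\eta(h,\x)\le\frac{c_K(1+\nu)\,\zeta^{K+1}(\s)}{m}.
\]
\end{lemma}

\begin{proof}
Suppose first that every hidden layer with $s^k>0$ satisfies
\begin{equation}\label{eq:slack}
\Big(k-1+\frac1{\sqrt{d^k}}\Big)\eta\le\frac k{2m}.
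\end{equation}
This is automatic for $K\ge3$, since then $\eta\le\frac1{2m}$. Let $I^k$ index $s^k$ rows that satisfy \eqref{eq:adm}. Take $g$ within $\eta$ of $h$, take $\bdel\in\Delta$, and put $\vu:=\x+\bdel$. Apply Lemma~\ref{lem:zeros} with $\vt=\x$ and sparsity $\mathbf0$, for which no common zeros are required. For $i\in I^k$ it gives
\begin{align*}
\langle\vv^k_i,g^{k-1}(\vu)\rangle
&=\langle\w^k_i,h^{k-1}(\x)\rangle+\langle\vv^k_i,g^{k-1}(\vu)-h^{k-1}(\x)\rangle+\langle\vv^k_i-\w^k_i,h^{k-1}(\x)\rangle\\
&\le\langle\w^k_i,h^{k-1}(\x)\rangle+\M^k\zeta^{k-1}(\mathbf0)\Big(\nu+(k-1)\eta+\frac{\eta}{\sqrt{d^k}}\Big)\ \le\ 0,
\end{align*}
where the last step uses \eqref{eq:adm} and \eqref{eq:slack}. Thus $g^k(\vu)$ vanishes on $I^k$. So does $h^k(\vu)$, by the case $g=h$. Now apply Lemma~\ref{lem:zeros} with $\vt=\vu$ and sparsity $\s$:
\[
\norm{g(\vu)-h(\vu)}_2\le\zeta^{K+1}(\s)(K+1)\eta(1+\nu)=\frac{2(1+\nu)\,\zeta^{K+1}(\s)}{m}.
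\]

Only $K\le2$ remains. Inequality \eqref{eq:slack} still holds if $d^k\ge4$: its left side is at most $\frac{2k-1}{m(k+1)}$, which equals $\frac k{2m}$ for $k=1,2$. In layers with $d^k\le3$ we discard the sparsity, as follows. We may assume $\M^k_s\le d^k-1$ for all $k$ and $s$. Indeed, $\mu_s(W^k)\le d^k-1$ always holds, and lowering the constants preserves admissibility and does not increase $\zeta^{K+1}(\s)$. Now reset $s^k$ to $0$ wherever $d^k\le3$. The new vector is admissible and falls under the first case. Each of the at most three factors of $\zeta^{K+1}(\s)$ grows by a factor of at most $\sqrt3$, and $2\cdot3^{3/2}<11$.
\end{proof}

The main result follows at once.

\begin{theorem}\label{thm:main}
With probability at least $1-\alpha$ over $S_T$, every $h\in\cH^{K+1}$ satisfies
\[
\Rrob(h)\le\Rhat(h)+b\sqrt{\frac{\mathcal{E}+\ln(1/\alpha)}{2m}}
+\frac{c_K\Lloss(1+\nu)}{m}\cdot\frac1m\sum_{i=1}^m\zeta_*(h,\x_i).
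\]
For every set $S_U$ of inputs, the last term is at most
\[
c_K\,\frac{\Lloss\,\Lrob(h,S_T\cup S_U,\frac1{2m})}{m(K+1)}.
\]
In particular, \eqref{eq:target} holds with an absolute constant.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:env} with $\epsilon=\frac1{m(K+1)}$, and bound each $\omega_{2\epsilon}(h,\x_i)$ by Lemma~\ref{lem:osc}. For the second claim, the minimizer in \eqref{eq:reg} is admissible at every $\x_i$. Hence $(K+1)(1+\nu)\zeta_*(h,\x_i)\le\Lrob(h,S_T\cup S_U,\frac1{2m})$ for all $i$.
\end{proof}

\subsection{Discussion}

\paragraph{Dependence on Input}
The event in Theorem~\ref{thm:env} does not mention sparsity. The inactive sets and their sizes can therefore be chosen after seeing the data, separately at each training point, with no further union bound. This is why Theorem~\ref{thm:main} contains an average. In \eqref{eq:reg}, a single input with no strongly inactive neurons forces $\s=\mathbf0$ for the whole sample.

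\paragraph{Comparison to Related Work}
The bound \eqref{eq:target}, the margin condition \eqref{eq:adm}, and the idea of deleting inactive rows and controlling the rest by Gershgorin's bound all come from \cite{MS22}. Huang et al.\ \cite{Huang} also delete inactive neurons, to bound local Lipschitz constants with respect to the input. The recursion in Lemma~\ref{lem:zeros} is the usual one for weight perturbations; see Neyshabur, Bhojanapalli and Srebro \cite{NBS}.

Taking suprema over small parameter balls goes back at least to Wald's proof of the consistency of maximum likelihood \cite{Wald}, and is the basis of bracketing \cite[Section 19.2]{vdV}. There the width of a bracket is normally measured under the population, while here it is measured on the sample. Norton and Royset \cite{NR}, Foret et al.\ \cite{SAM} and Cha et al.\ \cite{SWAD} bound the risk through the worst empirical risk in a parameter neighborhood. Their supremum is outside the sum over the data. Placing it inside the sum gives a larger quantity, but makes the proof immediate and costs nothing here, because Lemma~\ref{lem:osc} is pointwise. The all-layer margin of Wei and Ma \cite{WM} likewise perturbs the network separately for each example, and yields robust bounds of a different form.

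The use of a second sample appears earlier in the work of Sulam, Muthukumar and Arora \cite{SMA} on supervised sparse coding, which leaves its removal to future work. A later paper of Muthukumar and Sulam \cite{MS23} obtains a sparsity-aware bound from training data alone. It concerns the non-adversarial risk, has a different complexity term, and relies on the derandomized PAC-Bayes analysis of Nagarajan and Kolter \cite{NK}. We know of no earlier proof of \eqref{eq:target} besides that of \cite{MS22}. None of our tools is new. The contribution is the observation that these two elementary steps suffice for the full theorem.

\section{Conclusions}
The robust generalization bound for sparse local Lipschitz networks follows from one union bound and one recursion, and the unlabeled sample can be dropped. The covering term is unchanged, so the bound, like the original, is informative only when $\mathcal{E}$ is small compared with $m$. We have not revisited the robustness certificates of \cite{MS22} or its corollary on choosing the constants in \eqref{eq:class} from the data.

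\appendix
\section{Additional Proofs}

\subsection{General Sparse Local Lipschitz Predictors}
Theorem 2 of \cite{MS22} (the case $\nu=0$) and its robust extension state an analogue of \eqref{eq:target} for general SLL classes of predictors $h=A\Phi_W$. There $\Lrob(h,\cV,r)$ bounds a local Lipschitz scale that is valid up to radius $r$ at every point of $\cV$. By definition, therefore, $\omega_r(h,\x)\le r\,\Lrob(h,\cV,r)$ for $\x\in\cV$. Theorem~\ref{thm:env} with $\epsilon=\frac1{4m}$ gives, with probability at least $1-\alpha$, for all $h$ and all $S_U$,
\begin{equation}\label{eq:general}
\Rrob(h)\le\Rhat(h)+b\sqrt{\frac{\ln\cN(\frac1{4m},\cH)+\ln(1/\alpha)}{2m}}
+\frac{\Lloss\,\Lrob(h,S_T\cup S_U,\frac1{2m})}{2m}.
\end{equation}

The general statement in \cite{MS22} has $\cN(\frac1m,\cH)$ in place of $\cN(\frac1{4m},\cH)$. In a normed parameter space of dimension $P$, a volume comparison shows that a ball of radius $\frac1m$ contains at most $9^P$ points with pairwise distances above $\frac1{4m}$. Hence $\cN(\frac1{4m},\cH)\le9^P\cN(\frac1m,\cH)$, and \eqref{eq:general} gives that statement with a constant depending on $P$. If $\cH$ is the whole unit ball and $m\ge2$, then $\cN(\frac1m,\cH)\ge2^P$. In that case $\ln\cN(\frac1{4m},\cH)\le5\ln\cN(\frac1m,\cH)$ and the constant is absolute.

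For arbitrary classes, in contrast to networks, the scales $\frac1m$ and $\frac1{2m}$ cannot both be kept with an absolute constant. Take $\nu=0$, let $\x$ be uniform on the standard basis of $\mathbb{R}^{2m}$, and let $\ell(\vt,y)=\min\{1,|t_1|\}$. Let $A$ be the $2\times2$ identity and
\[
\Phi_\w(\x):=\big(m\langle\w,\x\rangle,\,0\big),\qquad\w\in\{0,\tfrac1m\}^{2m},
\]
with the $\ell_\infty$ distance on $\w$. Then $\cN(\frac1m,\cH)=1$, while every ball of radius $\frac1{2m}$ in $\cH$ is a single point. Each predictor thus has radius $\frac1{2m}$ and scale $0$ at sparsity level $1$, so its sparse regularity is $0$. The bound would give a generalization gap of $\mathcal{O}(m^{-1/2})$ for fixed $\alpha$. But the $\w$ that vanishes exactly on the sampled coordinates has empirical risk $0$ and risk at least $\frac12$.

\subsection{Scaling of the Last Layer}
The perturbation estimates of \cite{MS22} scale each weight matrix by the square root of its number of rows, and Section~\ref{sec:class} follows them. One could instead read the metric there as scaling the last layer by $\sqrt C$. Theorem~\ref{thm:main} then holds with $\sqrt2\,c_K$ in place of $c_K$.

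Only the bound on $\norm{V^{K+1}-W^{K+1}}_2$ in Lemma~\ref{lem:zeros} is affected. Put $\lambda:=1+\M^{K+1}_{s^K}$. After the rows in $I^K$ have been set to zero, normalize the nonzero rows of $W^{K+1}$. The resulting matrix has rank at most $C$ and, by Gershgorin's bound, squared operator norm at most $\lambda$. Its squared Frobenius norm, which is its number of nonzero rows, is therefore at most $C\lambda$. The same holds for $V^{K+1}$. So $V^{K+1}-W^{K+1}$ has at most $2C\lambda$ nonzero rows, each of norm at most $\eta\M^{K+1}/\sqrt C$, and $\norm{V^{K+1}-W^{K+1}}_2\le\sqrt2\,\eta\,a_{K+1}$.

\end{document}
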